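# Sharp Error Bounds for Efficient Clustering in the Generalized Planted Partition Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the pairwise clustering error that can be guaranteed in the generalized planted partition model of Joachims and Hopcroft (2005). The number of clusters, their sizes, and the individual edge means are all arbitrary, subject only to a margin. One noise level $\tau$ governs the answer. A worst-case error bounded below $1/2$ is possible if and only if $\tau<1/2$, and it is then possible in polynomial time. For small $\tau$, a polynomial-time algorithm almost exactly recovers every cluster with more than $(1+o(1))\tau n$ vertices and has error at most $(1+o(1))\tau$. The leading constant is optimal under the Kesten–Stigum conjecture.

## 1. Introduction

Joachims and Hopcroft (2005) bound the fraction of vertex pairs that correlation clustering gets wrong. Their model assumes very little. Edge weights are independent and lie in $[a,b]$, with mean at least $\mu_+>0$ inside clusters and at most $\mu_-<0$ between them. Their bound, however, concerns the optimum of an NP-hard problem, and it says nothing for margins below order $\sqrt{\ln n/n}$. How weak can the signal be before no method is guaranteed to beat coin flipping? And what error can be guaranteed in polynomial time?

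We answer both questions in terms of

$$\tau=\frac{1}{\mu_+-\mu_-}\sqrt{\frac{-ab}{2n}}. \tag{1}$$

Earlier work gives either robustness or sharp constants. Semidefinite relaxations tolerate unequal means, and their standard analysis gives error $O(\tau)$, but it loses a constant factor (Mathieu & Schudy, 2010; Guédon & Vershynin, 2016; Moitra et al., 2016). Other guarantees for heterogeneous or semirandom models also need the signal to exceed the threshold by at least a constant factor (Chen et al., 2014; Liu & Moitra, 2022; Bhaskara et al., 2024). Algorithms that reach the sharp Kesten–Stigum threshold assume a block model with boundedly many clusters (Massoulié, 2014; Mossel et al., 2018; Abbe & Sandon, 2018), possibly with a small fraction of corrupted edges (Ding et al., 2021; Mohanty et al., 2024; Hopkins et al., 2026). Here every mean may be moved by any amount in the helpful direction. Such changes are not obviously harmless: in sparse graphs they shift the threshold if they may depend on the noise (Moitra et al., 2016).

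We prove three results. First, every cluster with at least $(1+\varepsilon)\tau n$ vertices can be detected efficiently, with a correlation that does not deteriorate as $\tau\to0$ (Theorem 1). Second, $\tau=1/2$ is the exact threshold for a nontrivial error bound over all partitions (Theorem 2). Third, error $(1+o(1))\tau$ is attainable in polynomial time as $\tau\to0$ (Theorem 3). In each statement $\tau$ is fixed while $n\to\infty$. The impossibility half of Theorem 2 is a direct application of a known bound. To our knowledge, the algorithmic statements are new.

## 2. Correlation Clustering and Its Relaxation

Let $S^*$ be the true partition of $n$ vertices. Let $Y_{ij}=1$ if $i$ and $j$ share a true cluster, and $Y_{ij}=0$ otherwise. The error $Err(\hat S,S^*)$ of a partition $\hat S$ is the fraction of pairs $i\ne j$ on which its indicator matrix differs from $Y$. A uniformly random bipartition has expected error $1/2$, whatever $S^*$ is.

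Correlation clustering (Bansal et al., 2004) maximizes $\sum W_{ij}X_{ij}$ over cluster indicator matrices $X$. Its usual relaxation maximizes over

$$\mathcal K=\{X\succeq0:\ X_{ii}=1,\ X_{ij}\ge0\}.$$

As is customary, we treat semidefinite programs as exactly solvable in polynomial time.

Vector norms are normalized: $\langle x,y\rangle=\frac1n\sum x_iy_i$, $\|x\|_p^p=\frac1n\sum|x_i|^p$, and $\|x\|=\|x\|_2$. For a matrix $B$, we write $\|B\|$ for the operator norm, $\|B\|_F$ for the usual Frobenius norm, and $|B|$ for the entrywise absolute value. The entrywise product is $\circ$, and $J$ is the all-ones matrix. Put

$$B\bullet X=\tfrac1n\textstyle\sum_{ij} B_{ij}X_{ij},\qquad \|B\|_\square=\max_{\|x\|_\infty,\|y\|_\infty\le1}\langle x,By\rangle .$$

The symbols $O(\cdot)$, $o(\cdot)$ and "w.h.p." refer to $n\to\infty$ with all other parameters fixed, uniformly over the model. For random quantities, $o(1)$ is meant in probability.

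Call $E$ *negligible* if $\|E\|=O(1)$ and $\|E\|_\square=o(1)$. Then $E\bullet X=o(1)$ uniformly over $X\succeq0$ with $\frac1n\sum X_{ii}^2=O(1)$. Indeed, truncating the Gram vectors of $X$ at length $R$ and applying Grothendieck's inequality gives the bound $O(R^2\|E\|_\square+\|E\|/R)$. Likewise, $\langle x,Ey\rangle=o(1)$ uniformly over vectors of bounded 4-norm.

We use three standard facts.

- **(F1)** Let $G$ be $m\times m$, with centered entries bounded by $s$ and independent pairs $(G_{ij},G_{ji})$. Then $\|G\|\le c_0s(\sqrt m+t)$ with probability at least $1-4e^{-t^2}$, where $c_0$ is absolute (Vershynin, 2018, Theorem 4.4.5, applied to each triangle).
- **(F2)** A symmetric matrix with entries $O(n^{-1/2})$, whose entries above the diagonal are independent and centered with variance $1/n$, has norm $2+o(1)$ (Füredi & Komlós, 1981).
- **(F3)** A distribution on $m$ coordinates with relative entropy $D$ from a product distribution can be coupled to it at expected Hamming distance at most $\sqrt{mD/2}$ (Marton, 1986).

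## 3. Generalized Planted Partition Model

**Definition 1 (Joachims & Hopcroft, 2005)** *The partition $S^*$ is arbitrary. The weights $W_{ij}\in[a,b]$ are independent over ordered pairs. Their means are at least $\mu_+>0$ if $Y_{ij}=1$, and at most $\mu_-<0$ if $Y_{ij}=0$.*

We fix $a<0<b$ and $\tau$. Algorithms know $a,b,\mu_\pm$ and nothing else about the model. Set

$$\xi=\sqrt{2/(-abn)},\qquad \lambda_\pm=n\xi\mu_\pm,\qquad \Delta=\lambda_+-\lambda_-=1/\tau .$$

A *blank* is a mean-zero random variable with values $\xi a$ and $\xi b$. Its variance is $2/n$. To *erase* an entry is to replace it by a fresh blank.

**Definition 2** *Let $M$ be symmetric. Let $F$ be a random matrix with entries in $\{0,\xi a,\xi b\}$ and independent pairs $(F_{ij},F_{ji})$, such that $\mathbb EF=M$ and $\mathbb E|F|=|M|$. Replacing the zeros of $F$ by independent blanks gives an* instance *with mean $M$. The* margin constraints *are $M_{ij}\ge\lambda_+/n$ if $Y_{ij}=1$, and $M_{ij}\le\lambda_-/n$ otherwise. The instance is* $\beta$-faithful *if at most $\beta n^2$ constraints are violated, each by at most $\Delta/n$.*

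We convert $W$ to an instance as follows. Round each weight to $\{a,b\}$ without bias, multiply by $\xi$, swap each pair of opposite entries with probability $1/2$, and erase the diagonal. The result is an instance, because a two-point variable is a mixture of a blank and a constant with the sign of its mean. We call it $A^{\rm in}$. Its mean $M^{\rm in}$ satisfies all off-diagonal margin constraints.

## 4. Analysing an Efficient Algorithm

The main obstacle is that $M$ may have a growing number of large eigenvalues that are unrelated to the large clusters. Our argument has three steps. First, we make $|M|$ bounded in operator norm. Second, we erase a sparse set of entries until only boundedly many directions stand out from the noise. This step must inspect nearly all the data, so we show that it does not bias the noise. Third, we show that the remaining directions reveal every large cluster.

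### 4.1. Bounding the Means

We keep only the entries on which nearly optimal solutions disagree, an idea borrowed from active learning (Balcan et al., 2006).

**Lemma 1** *For every $\beta>0$ there are a constant $T\ge1$ and a polynomial-time transformation of $A^{\rm in}$ with the following property. Conditionally on the entries that it inspects, its output is w.h.p. a $\beta$-faithful instance with $\||M|\|\le T$.*

**Proof** We obtain an $8\beta$-faithful instance, which suffices. Write $M=M^{\rm in}$. Sample each unordered pair with probability $\beta$. Let $P$ hold the sampled entries divided by $\beta$, with zeros elsewhere. By (F1), $\|P-M\|\le T_0$ w.h.p. for a constant $T_0$.

Let $X_0$ maximize $P\bullet X$ over $\mathcal K$, and put

$$\mathcal C=\{X\in\mathcal K:\ P\bullet(X_0-X)\le2T_0\}.$$

For $X\in\mathcal K$ we have $M\bullet(Y-X)=|M|\bullet|X-Y|$ and $|(P-M)\bullet(Y-X)|\le2T_0$. Hence $Y\in\mathcal C$, and $|M|\bullet|X-Y|\le4T_0$ on $\mathcal C$. Let $\hat Y$ be $X_0$ rounded to $\{0,1\}$. Since $|\hat Y-Y|\le2|X_0-Y|$, we get $|M|\bullet|X-\hat Y|\le12T_0$ on $\mathcal C$.

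Start with $D=\emptyset$. While some $X\in\mathcal C$ has $\sum_{(i,j)\notin D}|X_{ij}-\hat Y_{ij}|>\beta n^2$, add to $D$ all entries with $|X_{ij}-\hat Y_{ij}|\ge\beta/2$. The sum is affine on $\mathcal K$, so finding $X$ is a semidefinite program. Each step adds at least $\beta n^2/2$ entries and raises $|M|\bullet1_D$ by at most $24T_0/\beta$. Because $Y\in\mathcal C$, at termination $\hat Y$ has at most $\beta n^2$ errors outside $D$.

Erase the sample. Replace the entries outside $D$ by independent synthetic ones, with mean $\lambda_+/n$ or $\lambda_-/n$ according to $\hat Y$. The new mean $M'$ satisfies $|M'|\bullet J\le T_1:=48T_0/\beta^2+\Delta$.

Take a second sample from this instance, and symmetrize it to get $P'$ with $\|P'-M'\|\le T_0$. Find a diagonal $\Lambda$ of minimum trace with $-\Lambda\preceq P'\preceq\Lambda$. The choice $\Lambda_{ii}=T_0+\sum_j|M'_{ij}|$ is feasible. So at most $\beta n$ vertices have $\Lambda_{ii}>(T_0+T_1)/\beta$. Erase their rows and columns. The resulting mean $M''$ has norm at most $T_0+(T_0+T_1)/\beta$.

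Entries of $M''$ with the wrong sign have size at most $\Delta/n$, and $M''\circ Y$ consists of diagonal blocks of $M''$. Therefore

$$\||M''|\|\le\|M''\circ(2Y-J)\|+2\Delta\le3\|M''\|+2\Delta .$$

Finally, erase the second sample, which only decreases $|M''|$. W.h.p. at most $8\beta n^2$ constraints are violated. ∎

Since the entries of such an $M$ are $O(n^{-1/2})$ and $|M|\bullet J\le T$, we have

$$\|M\|_F^2=O(\sqrt n). \tag{2}$$

Next we split the instance. Assign each entry independently to one of $O(1)$ groups, choosing group $l$ with constant probability $\delta_l$. Let $A_l$ be the instance with all entries outside group $l$ erased. Let $\mathfrak F$ consist of $F$ and the group assignment.

**Lemma 2** *We can write $A_l=N_l+\delta_lM+E_l$, where the $N_l$ are matrices of i.i.d. blanks, independent of each other and of $\mathfrak F$, and $A_l$ is a function of $N_l$ and $\mathfrak F$. Let $\Omega$ be a fixed family of $e^{O(n\ln n)}$ zero-one matrices. With probability $1-O(e^{-n})$, all $l$ and all $\omega\in\Omega$ satisfy*

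$$\|E_l\circ\omega\|=O(1),\qquad\|E_l\circ\omega\|_\square\le n^{-1/5}.$$

**Proof** Let $N_l$ consist of the blanks in $A_l$, completed by new blanks. The entries of $E_l$ are centered, of size $O(n^{-1/2})$, and independent across unordered pairs. Moreover, $\mathbb E|E_l|=O(|M|)$ entrywise. Applying (F1) to $|E_l|-\mathbb E|E_l|$ gives $\||E_l|\|=O(1)$, which proves the first bound.

The variances of the entries sum to $O(\sqrt n)$. For fixed $\omega$ and sign vectors $x,y$, Bernstein's inequality bounds the probability of $\langle x,(E_l\circ\omega)y\rangle>n^{-1/5}$ by $\exp(-cn^{11/10})$. A union bound finishes the proof. ∎

### 4.2. Removing Diffuse Structure

Fix $\varepsilon,\tau\le1/2$ and a failure probability $\zeta$. We choose the remaining constants in the following order.

- Put $\ell=\lceil8/\varepsilon\rceil$ and $\beta=\varepsilon^2\tau^3/100$. Take $T$ from Lemma 1, and condition on its success.
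- Let $\kappa\in(0,1)$ be small in terms of $a,b,\varepsilon,\tau,\zeta$.
- Put $R=7T/\kappa$, $c_1=\kappa/(4R)$ and $t^*=\lceil4T^4/(c_1^4\zeta)\rceil$.
- Split off a main group with $\delta_0=1-\varepsilon/4$. Let $\ell+1$ *large* groups share probability $\varepsilon/8$ equally, and let $2t^*$ *small* groups share the rest equally.
- Let the integer $r$ be large in terms of all the above, with $t^*r^{-1/3}\le\beta$. Put $\rho=r^{-2}$.

We maintain a symmetric zero-one *mask* $\omega$, initially $J$. From now on, $M$ denotes the mean from Lemma 1 multiplied entrywise by $\delta_0\omega$. It still satisfies $\||M|\|\le T$ and (2).

To form the *main matrix* $A$, replace the entries of $A_0$ where $\omega=0$ by those of a blank matrix $N_0'$, drawn once, and take the symmetric part. A *probe* $P$ is a previously unused $A_l$, erased where $\omega=0$ and multiplied by $\delta_0/\delta_l$. By Lemma 2,

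$$P=M+Z'+E', \tag{3}$$

where $Z'$ has i.i.d. centered entries and is independent of everything used earlier, and $E'$ is negligible with $\|E'\|_\square=O(n^{-1/5})$.

For an $n\times r$ matrix $x$, define $[x]$ by projecting each row onto the Euclidean ball of radius $n^{1/20}$, and then rounding each entry $t$ to $\lfloor t+U\rfloor$. The variables $U$ are independent and uniform on $[0,1]$. We run at most $t^*$ rounds of the following procedure.

1. For each sign, find the element of least Frobenius norm, if there is one, in
$$\mathcal X_\pm=\Big\{X\succeq0:\ \tfrac1n\textstyle\sum X_{ii}^2\le1,\ (\pm A-2I)\bullet X\ge\kappa\Big\}.$$
If one of them has $\|X\|_F<\rho n$, call it $X$. Otherwise **stop**.
2. Draw $g^1,\dots,g^r$ independently from $N(0,X)$. Draw independent signs $y^k_i$ with mean $\psi(g^k_i)$, where $\psi(t)$ is $t/R$ clipped to $[-1,1]$. Let $y$ have columns $y^k$.
3. With two small probes, compute $z=[Py]$ and $z'=[P'z]$. Put $\hat K=zz'^{\top}/r$.
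4. Let $\Gamma$ be the set of $(i,j)$ with $\max(|\hat K_{ij}|,|\hat K_{ji}|)>r^{-1/4}$. If $|\Gamma|\le r^{-1/3}n^2$, set $\omega=0$ on $\Gamma$.

The mask is determined by the integer matrices $z,z'$. It therefore has $e^{O(n\ln n)}$ possible values, as Lemma 2 requires. It has at most $\beta n^2$ zeros.

The next lemma controls adaptivity through mutual information, in the spirit of Russo and Zou (2016).

**Lemma 3** *In each round, and also at termination, we can write $A=Z+M+E$. Here $E$ is negligible w.h.p., and $Z$ is the off-diagonal symmetric part of a matrix of i.i.d. blanks. The matrix $Z$ is independent of $\omega$, and the noise in unused probes remains independent of $Z$ and everything used so far.*

**Proof** Let $\mathcal N=(N_0,N_0')$. Let the *history* consist of the stopping decisions and the matrices $z,z'$ computed so far. We claim that, given $\mathfrak F$, the history has mutual information $o(n)$ with $\mathcal N$. We apply the chain rule. A stopping decision adds at most one bit. The matrix $z'$ adds nothing, since it is computed from the history including $z$, from $\mathfrak F$, and from fresh randomness. It remains to treat $z$.

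The earlier history determines $M$. By (2), only $O(n^{3/4})$ eigenvalues of $M$ exceed $n^{-1/8}$ in absolute value. Thus $My$ is within $o(1)$, column by column, of a point $s^*$ in a net of size $\exp(O(n^{3/4}\ln n))$. Let $\iota$ record $s^*$ and the number of rows of $y$ equal to each element of $\{\pm1\}^r$. Given the earlier history, $\iota$ has entropy $o(n)$.

Put $z^*=[s^*+Z'y]$, using the same rounding variables as for $z$. The entries of $Z'$ are i.i.d. Hence, given $\mathfrak F$, $\mathcal N$, $y$ and the earlier history, the law of $z^*$ depends only on $\iota$. So $z^*$ carries information $o(n)$ about $\mathcal N$.

By (3), the entries of the integer matrix $z-z^*$ have average expected absolute value $o(1)$. The largest entropy of an integer variable with expected absolute value at most $t$ is concave in $t$ and tends to zero with $t$. Thus $z-z^*$ has entropy $o(n)$, and the claim follows.

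Since $\mathcal N$ is independent of $\mathfrak F$, we obtain $I(\omega;\mathcal N)=o(n)$. Let $N^\omega=\omega\circ N_0+(J-\omega)\circ N_0'$. By data processing, the law of $N^\omega$ given $\omega$ has average relative entropy $o(n)$ from the i.i.d. law. By (F3), we can couple $N^\omega$ to an i.i.d. blank matrix $\tilde N$, independent of $\omega$, so that they differ in $o(n^{3/2})$ entries on average. This gives $\|N^\omega-\tilde N\|_\square=o(1)$. The coupling uses only $N^\omega$, $\omega$ and new randomness.

An event of probability $O(e^{-n})$ has probability $o(1)$ under a law at relative entropy $o(n)$. So (F1) also gives $\|N^\omega\|=O(1)$ w.h.p. Hence $N^\omega-\tilde N$ is negligible, as are $E_0\circ\omega$ and the diagonal of $\tilde N$. ∎

**Lemma 4** *The procedure stops with probability at least $1-\zeta/2-o(1)$.*

**Proof** The potential $\Phi=\langle1,|M|^41\rangle$ lies in $[0,T^4]$ and never increases. By the choice of $t^*$, it suffices to show that a round which does not stop lowers $\Phi$ by at least $c_1^4/2$ in conditional expectation, outside an event of probability $o(1)$. By Lemma 3 and (F2), we may assume $|M\bullet X|\ge\kappa/2$. Below, $C'$ denotes constants independent of $r$.

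*The vectors $y^k$.* We have $\mathbb E\|g^k\|^2\le1$ and $\mathbb E\|g^k-R\psi(g^k)\|^2\le3/R^2$. Therefore

$$|\mathbb E\langle g^k,My^k\rangle|\ge(\kappa/2-\sqrt3\,T/R)/R\ge c_1. \tag{4}$$

Since $\psi$ is odd and 1-Lipschitz, Gaussian interpolation gives $|\mathbb Ey^k_iy^k_j|\le|X_{ij}|$ for $i\neq j$. Thus $\mathbb E\langle y^k,y^{k'}\rangle^2\le\rho^2+1/n$ for $k\ne k'$. The Gram matrix $G_y=(\langle y^k,y^{k'}\rangle)$ therefore has norm at most 2, except with probability $2/r^2$.

*The effect of a probe.* Let $x$ be $y$ or $z$, and let $Z',E'$ belong to the probe applied to it. The entries of $x$ are $O(n^{1/20})$. Dropping $E'$ changes each column, after the projection, by squared norm $O(n^{1/10}n^{-1/5})=o(1)$. The projection then multiplies row $i$ by some $h_i\in[0,1]$, and $h_i\ne1$ on only a fraction $o(1)$ of the rows. The entries of $Z'x$ have bounded fourth moments, so these factors change $Z'x$ by $o(1)$.

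Let $e$ and $e'$ be $Z'x$ plus the rounding error, for the first and second probe. Each column of $e$ has centered, uncorrelated coordinates, so $\|Me^k\|=o(1)$ by (2). Consequently, in 2-norm,

$$z^k=s^k+e^k+o(1),\qquad z'^k=s'^k+e'^k+o(1),$$

where $s^k=h\circ My^k$ and $s'^k=h'\circ Ms^k$.

Suppose $\|G_y\|\le2$. The matrices $M+Z'$ have norm at most $C'$, and the rounding errors have Gram matrices of norm at most $1/4+o(1)$. Hence w.h.p. $\|G_z\|,\|G_{z'}\|\le C'$. It follows that

$$\|\hat K\|_F^2/n^2=\operatorname{tr}(G_zG_{z'})/r^2\le C'/r.$$

So $|\Gamma|\le C'r^{-1/2}n^2$, and step 4 changes the mask.

*The noiseless kernel.* Put $K=ss'^\top/r$. Then $M\bullet K$ is the average over $k$ of

$$\langle Ms^k,h'\circ Ms^k\rangle\ge\langle y^k,h'\circ Ms^k\rangle^2=\langle My^k,s^k\rangle^2+o(1)\ge\|s^k\|^4-o(1).$$

Also $\langle g^k,s^k\rangle=\langle g^k,My^k\rangle+o(1)$, so (4) and Cauchy–Schwarz give $\mathbb E\|s^k\|^2\ge c_1^2-o(1)$. Hence $\mathbb E\,M\bullet K\ge c_1^4-o(1)$, while always $0\le M\bullet K\le T^4$.

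*Comparing the kernels.* Use subscripts for rows, and let $d=|M|1$. On the events above for the Gram matrices, any $q\in\mathbb R^r$ determined before the relevant probe satisfies $\mathbb E|q\cdot e_i|\le C'|q|$, and similarly for $e'_i$. Up to terms contributing $o(1)$ to $|M|\bullet|\hat K-K|$,

$$r|\hat K_{ij}-K_{ij}|\le|z_i\cdot e'_j|+\textstyle\sum_m|M_{jm}|\,|e_i\cdot(My)_m| .$$

Here $\frac1n\sum|z_i|^2\le C'r$ and $|(My)_m|\le\sqrt r\,d_m$. Using $\||M|\|\le T$, the expected contribution of these two terms to $|M|\bullet|\hat K-K|$ is at most $C'r^{-1/2}$.

Finally, $|K_{ij}|\le d_i(|M|d)_j$. The potential is a weighted count of walks of length four, and every walk whose second step lies in $\Gamma$ is removed. So the decrease is at least

$$(|M|\circ1_\Gamma)\bullet|K|\ \ge\ M\bullet K-Tr^{-1/4}-|M|\bullet|\hat K-K| .$$

The expected decrease is thus at least $c_1^4-2T^4r^{-2}-C'r^{-1/4}-o(1)\ge c_1^4/2$. ∎

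### 4.3. Correlation with the Large Clusters

From now on, $A$, $M$ and $Z$ refer to termination. As in weak regularity (Frieze & Kannan, 1999), we summarize what we have learned by a partition of the vertices into $O(1)$ *cells*. For a partition $\mathcal P_k$, let $\Pi_k$ be the operator that averages a vector over each cell. It contracts every $p$-norm.

A partition *resolves* a vector to accuracy $\theta$ if the vector is within $\theta$, in $4/3$-norm, of one that is constant on cells. Its inner product with any $f$ that averages to zero on cells is then at most $\theta\|f\|_4$. Any $O(1)$ vectors of norm $O(1)$ can be resolved to any fixed accuracy with $O(1)$ cells: clip them, round them to a grid, and take the joint level sets.

**Lemma 5** *If the procedure stops, we can compute a partition $\mathcal P_0$ into $O(1)$ cells such that*

$$|\langle f,Af\rangle|\le2\|f\|^2+\kappa\|f\|_4^2\qquad\text{whenever }\Pi_0f=0 .$$

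**Proof** For each nonempty $\mathcal X_\pm$, let $X$ be its element of least norm. The trace of $X/n$ is at most 1, so at most $2/\rho^2$ of its eigenvalues are $\rho^2/2$ or more. Let $\mathcal P_0$ resolve the corresponding unit eigenvectors to accuracy $\rho/2$.

Suppose that $f$ violates the claim, with $\|f\|_4=1$. Then $ff^\top\in\mathcal X_\pm$ for one sign. As in Hopkins and Steurer (2017), minimality and convexity give $f^\top Xf\ge\|X\|_F^2\ge\rho^2n^2$. Expanding in eigenvectors gives $f^\top Xf\le(\rho^2/4+\rho^2/2)n^2$, a contradiction. ∎

We test this inequality on vectors built from self-avoiding walks, which Massoulié (2014) introduced for block models. For a fixed $x\in[-1,1]^n$, put $w^{-1}=0$, $w^0=x$, and

$$w^j_i=\sum_{i=i_0,i_1,\dots,i_j\ \text{distinct}}Z_{i_0i_1}\cdots Z_{i_{j-1}i_j}\,x_{i_j}.$$

**Lemma 6** *For fixed $j,j'\ge0$, the expectation $\mathbb E\|w^j\|_4^4$ is bounded in terms of $j,a,b$ alone. Moreover,*

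$$\|Zw^j-w^{j+1}-w^{j-1}\|=o(1),\qquad\langle w^j,w^{j'}\rangle=1_{j=j'}\|x\|^2+o(1),$$

*and $\|Mw^j\|=o(1)$ for $j\ge1$.*

**Proof** Products of centered variables over different edge sets are orthogonal. For $j\ge1$, the vector $w^j$ is therefore centered, with variances $O(1)$ and covariances $O(1/n)$. Its covariance matrix has bounded norm. This gives $\langle x,w^j\rangle=o(1)$. It also gives $\|Mw^j\|=o(1)$, by (2) and the independence of $Z$ and $M$. The fourth moment bound is hypercontractivity for polynomials of degree $j$ (O'Donnell, 2014, Chapter 10).

Expand $(Zw^j)_i$ over walks $i,i_0,\dots,i_j$. Those that do not return to $i$ give $w^{j+1}_i$. Those with $i_1=i$ contain the factor $Z_{ii_0}^2$, whose mean $1/n$ contributes $(1-j/n)w^{j-1}_i$. What remains is a sum of $O(n^j)$ products of centered variables on distinct edges. Each has variance $O(n^{-j-1})$, and each edge set occurs $O(1)$ times. The remainder thus has variance $O(1/n)$, which proves the recursion.

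It follows that $w^j=U_j(Z)x+o(1)$, where $U_{-1}=0$, $U_0=1$ and $U_{j+1}(t)=tU_j(t)-U_{j-1}(t)$. The identity $U_jU_{j'}=U_{|j-j'|}+U_{|j-j'|+2}+\dots+U_{j+j'}$ gives the inner products. ∎

We can now state the first result. From here on, $C$ denotes constants that depend only on $a,b,\varepsilon$, and **not on $\tau$**.

**Theorem 1** *For every $\varepsilon\in(0,1/2]$ there is $\eta=\eta(a,b,\varepsilon)\in(0,1/2]$ with the following property. For fixed $\tau\le 1/2$ and $\zeta>0$, a polynomial-time algorithm outputs a partition into $O(1)$ cells, with averaging operator $\Pi$. With probability at least $1-\zeta-o(1)$, every true cluster $Q$ whose relative size $\alpha=|Q|/n$ lies in $[(1+\varepsilon)\tau,\,1-\varepsilon]$ satisfies*

$$\|\Pi(1_Q-\alpha)\|\ge\eta\,\|1_Q-\alpha\| .$$

**Proof** Let $P_1,\dots,P_{\ell+1}$ be the large probes. Their noise matrices $Z_k$ have norm at most $C$ w.h.p. Let $\mathcal P_k$ refine $\mathcal P_{k-1}$ and resolve $Ay$ and $P_ky$ to accuracy $\kappa$, for every unit vector $y$ that is constant on the cells of $\mathcal P_{k-1}$. For this it suffices to treat an orthonormal basis at higher accuracy. The output is $\mathcal P_{\ell+1}$.

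Put $x=1_Q-\alpha$, so that $\|x\|^2=\alpha(1-\alpha)\ge\varepsilon\tau$. At most $1/\tau$ clusters are relevant. With probability at least $1-\zeta/2$, all their vectors $w^0,\dots,w^\ell$ have 4-norm bounded in terms of $a,b,\varepsilon,\tau,\zeta$. All test vectors below obey such a bound. We write $\approx$ and $\lesssim$ for relations that hold up to an additive error $\phi(\kappa)+o(1)$, where $\phi$ depends only on these parameters and $\phi(\kappa)\to0$ as $\kappa\to0$.

*Step 1: a bound on $M$ that does not involve $\tau$.* Lemmas 3 and 5 and (F2) give $|\langle f,Mf\rangle|\le4\|f\|^2+(\kappa+o(1))\|f\|_4^2$ when $\Pi_0f=0$. Suppose that also $\Pi_0g=0$. Polarizing with $tf\pm g/t$ and optimizing over $t^2\in[\kappa^{1/2},\kappa^{-1/2}]$ gives $|\langle f,Mg\rangle|\lesssim4\|f\|\|g\|$.

Now let $g$ be arbitrary and $\Pi_1f=0$. Then $\langle f,P_1\Pi_0g\rangle\approx0$, so $\langle f,M\Pi_0g\rangle\approx-\langle f,Z_1\Pi_0g\rangle$. Splitting $g$ into $\Pi_0g$ and $g-\Pi_0g$, we obtain

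$$|\langle f,Mg\rangle|\lesssim C\|f\|\|g\|\qquad\text{whenever }\Pi_1f=0. \tag{5}$$

*Step 2: cells that miss $x$ also miss the walks.* Suppose that $\|\Pi_{\ell+1}x\|<\eta\|x\|$. Let $k\ge1$, $k+j\le\ell$ and $y=\Pi_kw^{j+1}$. By Lemma 6, $\|y\|^2\approx\langle Zy,w^j\rangle-\langle y,w^{j-1}\rangle$. The noise $Z_{k+1}$ is independent of $y$ and $w^j$, so $\langle Z_{k+1}y,w^j\rangle=o(1)$. Hence

$$\begin{aligned}\langle Zy,w^j\rangle&\approx\langle(A-P_{k+1})y,w^j\rangle\approx\langle(A-P_{k+1})y,\Pi_{k+1}w^j\rangle\\&\approx\langle(Z-Z_{k+1})y,\Pi_{k+1}w^j\rangle .\end{aligned}$$

This shows $\|\Pi_kw^{j+1}\|\lesssim C\|\Pi_{k+1}w^j\|+\|\Pi_kw^{j-1}\|$. By induction on $j$, we get $\|\Pi_kw^j\|\lesssim C\eta\|x\|$ whenever $k+j\le\ell+1$.

*Step 3: a vector that contradicts Lemma 5.* Put

$$w=\sum_{j=1}^{\ell}(1-j/\ell)\,w^j,\qquad v=x+w,\qquad f=v-\Pi_1v,\qquad u=x-\Pi_1x .$$

Lemma 6 gives $\|Mw\|=o(1)$ and $\langle v,(Z-2I)v\rangle\approx-(1+1/\ell)\|x\|^2$. By Step 2,

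$$\langle f,(Z-2I)f\rangle\gtrsim-(1+1/\ell+C\eta)\|x\|^2. \tag{6}$$

Since $M$ is symmetric and $\|Mw\|=o(1)$,

$$\langle f,Mf\rangle\approx\langle u,Mx\rangle-\langle f,M\Pi_1v\rangle+\langle w-\Pi_1w,M\Pi_1x\rangle-\langle u,M\Pi_1w\rangle .$$

By (5) and Step 2, the last three terms are $\lesssim C\eta\|x\|^2$ in absolute value.

Next, $\langle u,Mx\rangle=\langle u,M1_Q\rangle-\alpha\langle u,M1\rangle$. Because $\mathcal P_2$ resolves $P_21$ and $\langle x,Z_21\rangle=o(1)$,

$$\langle u,M1\rangle\approx\langle(\Pi_2-\Pi_1)x,M1\rangle+\langle\Pi_2x,Z_21\rangle .$$

With (5) and $\alpha\le\|x\|/\sqrt\varepsilon$, this gives $\alpha|\langle u,M1\rangle|\lesssim C\eta\|x\|^2$.

Finally, write $u=1_Q-p$ with $p=\Pi_11_Q$. This vector is nonnegative on $Q$ and nonpositive elsewhere. Its positive and negative parts both have 1-norm $\langle p,1-p\rangle=\|u\|^2$. The matrix $M/\delta_0$ violates at most $2\beta n^2$ margin constraints, so

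$$\langle u,M1_Q\rangle\ge\delta_0\Delta\alpha\|u\|^2-2\Delta\beta\ge\big((1+\tfrac\varepsilon2)(1-\eta^2)-\tfrac\varepsilon{50}\big)\|x\|^2 .$$

Adding (6) gives $\langle f,(A-2I)f\rangle\gtrsim\varepsilon\|x\|^2/4$, once $\eta$ is small in terms of $a,b,\varepsilon$. For small $\kappa$ this contradicts Lemma 5. ∎

## 5. When Is a Nontrivial Error Bound Possible?

Theorem 1 does not apply when all clusters are small, or when one cluster contains almost every vertex. In each of these cases a trivial clustering does well, so it suffices to tell them apart.

**Lemma 7** *If $\tau<1/2$, there are $\alpha_1\in(0,1/8)$ and a polynomial-time test that w.h.p. distinguishes $\alpha_{\max}\le1/2$ from $\alpha_{\max}\ge1-\alpha_1$, where $\alpha_{\max}$ is the relative size of the largest cluster.*

**Proof** Apply Lemma 1 with a small $\beta$. By Lemma 2 with one group, the output is $A=N+M+E$ with $E$ negligible. Compute

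$$t=\min\{A\bullet(J-X):\ X\succeq0,\ X_{ii}=1,\ X1=0\}.$$

For feasible $X$, the entries of $J-X$ lie in $[0,2]$ and average to 1.

If $\alpha_{\max}\le1/2$, the cluster sizes are the side lengths of a closed, possibly degenerate, polygon. Give each vertex the direction of its cluster's side. The Gram matrix $X$ is feasible and independent of $N$, and $J-X$ vanishes inside clusters. Hence $t\le\lambda_-+2\Delta\beta+o(1)$.

If $\alpha_{\max}\ge1-\alpha_1$, the entries not inside the largest cluster contribute at most $2T\sqrt{\alpha_1}$ to $|M|\bullet J$. By (F2), $N\bullet(J-X)\ge-2-o(1)$ for all feasible $X$. Hence

$$t\ge\lambda_+-2-2\big(\Delta\beta+2\Delta\alpha_1+2T\sqrt{\alpha_1}\big)-o(1).$$

Since $\lambda_+-\lambda_-=1/\tau>2$, the two bounds are separated if first $\beta$ and then $\alpha_1$ are small. ∎

For the converse we use the information-percolation bound of Polyanskiy and Wu (2020); see Abbe and Boix-Adserà (2020) for symmetric channels. Let $x_1,\dots,x_n$ be independent uniform signs. Suppose that each observation is drawn independently from $\pi_+$ or $\pi_-$, according to the sign of one product $x_ix_j$. Keep each observation as an edge, independently, with probability equal to the contraction coefficient of this channel, which is at most $\sum(\sqrt{\pi_+}-\sqrt{\pi_-})^2$. Then $I(x_i;x_j\mid\text{observations})$ is at most $\ln2$ times the probability that $i$ and $j$ are connected.

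**Theorem 2** *If $\tau<1/2$, there are $c>0$ and a polynomial-time algorithm with*

$$\mathbb E\,Err(\hat S,S^*)\le\tfrac12-c+o(1)$$

*for every partition and every distribution in Definition 1. If $\tau\ge1/2$, every estimator has worst-case expected error at least $1/2-o(1)$.*

**Proof** Let $\tau<1/2$. Choose $\varepsilon\le\alpha_1$ with $(1+\varepsilon)\tau<1/2$, and let $\zeta=1/2$. We combine two rules.

The first rule gives each of the $q=O(1)$ cells from Theorem 1 a random sign, which defines a vector $y$. It puts $\bar y=(y-\langle y,1\rangle)/2$, draws independent signs with means $\bar y_i$, and outputs the resulting bipartition. Given $\bar y$, its expected error is

$$\tfrac12-\sum_Q\langle\bar y,1_Q\rangle^2+O(1/n).$$

This never exceeds $1/2+o(1)$. For $x=1_Q-\alpha$, Cauchy–Schwarz gives

$$\mathbb E_y\langle\bar y,1_Q\rangle^2\ge\|\Pi x\|_1^2/(4q)\ge\|\Pi x\|^4/(4q).$$

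So for some $c'\in(0,1/2)$, the expected error is at most $1/2-c'+o(1)$ whenever $(1+\varepsilon)\tau\le\alpha_{\max}\le1-\varepsilon$.

The second rule runs the test of Lemma 7 and outputs either all singletons or one cluster. If $\alpha_{\max}<(1+\varepsilon)\tau$, its expected error is at most $(1+\varepsilon)\tau+o(1)$. If $\alpha_{\max}>1-\varepsilon$, it is at most $2\varepsilon+o(1)$. Use the second rule with probability $c'/2$, and the first rule otherwise. In all three cases this gains a constant over $1/2$.

Now let $\tau\ge1/2$. Form two clusters from uniform signs $x_i$, and let $W_{ij}\in\{a,b\}$ have mean exactly $\mu_\pm$. Then

$$\sum(\sqrt{\pi_+}-\sqrt{\pi_-})^2=(1+o(1))\frac{(\mu_+-\mu_-)^2}{-4ab}=\frac{1+o(1)}{8\tau^2n}.$$

Each pair is observed twice, so the percolation graph has edge probability at most $(1+o(1))/n$. Two given vertices are connected with probability $o(1)$. By symmetry under a global sign change, $I(x_ix_j;W)=I(x_i;x_j\mid W)=o(1)$. Every prediction of $Y_{ij}$ therefore fails with probability at least $1/2-o(1)$. ∎

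For example, take weights in $[-1,1]$ and $\mu_+=-\mu_-=\mu$. The bound of Joachims and Hopcroft drops below $1/2$ at $\mu\approx2\sqrt{\ln n/n}$. The true threshold is $\mu=1/\sqrt{2n}$.

## 6. How Does the Error Scale with the Noise Level?

We now let $\tau$ be small in terms of $a,b,\varepsilon$, and use the fact that $\eta$ does not depend on $\tau$. Put

$$L=\ln(1/\tau),\qquad\nu=\tau^{3/2}\sqrt L,\qquad\zeta=\tau^2 .$$

Call a true cluster *large* if $\alpha\ge(1+\varepsilon)\tau$.

By (F1) and a union bound over subsets, w.h.p. the following holds for $G=Z$ and for $G=A^{\rm in}-M^{\rm in}$:

$$\|G_{U\times U}\|\le C\sqrt{L|U|/n}\qquad\text{for all }U\text{ with }|U|\ge\tau^2n. \tag{7}$$

For a vertex set $U$, let $X^U$ solve the relaxation of correlation clustering on $U$ with weights $A^{\rm in}_{ij}-(\lambda_++\lambda_-)/(2n)$. Off the diagonal, the means of these weights have the correct sign and size at least $\Delta/(2n)$. Comparing the objective values of $X^U$ and $Y$, and using (7), gives

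$$\sum_{i,j\in U}|X^U_{ij}-Y_{ij}|\le C\tau\sqrt{Ln}\,|U|^{3/2}\qquad\text{for all }U. \tag{8}$$

For $|U|<\tau^2n$ this bound is trivial.

**Lemma 8** *In polynomial time we can compute a partition into $O(1)$ cells with the following property. With probability at least $1-2\tau^2-o(1)$, every large cluster $Q$ has a union of cells $\hat Q$ with $|\hat Q\triangle Q|\le C\nu n$.*

**Proof** Start with the partition from Theorem 1, and let $p=\Pi1_Q$. Then

$$\|p\|^2=\alpha^2+\|\Pi(1_Q-\alpha)\|^2\ge\eta^2\alpha .$$

For $\alpha>1-\varepsilon$ this inequality is trivial. The union of cells $U=\{i:p_i\ge\eta^2/2\}$ therefore has $|U|\le2\alpha n/\eta^2$ and $|U\cap Q|\ge\eta^2\alpha n/2$.

By (8), for at least half of the vertices $i\in U\cap Q$, the set $S=\{j\in U:X^U_{ij}\ge1/2\}$ satisfies

$$|S\triangle(U\cap Q)|\le C\tau\sqrt{\alpha L}\,n. \tag{9}$$

The algorithm forms these sets for every union of cells $U$ and $O(1)$ random vertices $i\in U$. With probability at least $1-\tau^2$, it obtains a set satisfying (9) for every large cluster. It then refines the partition to resolve all the vectors $A1_S$ to accuracy $\kappa$.

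Fix $Q$ and such a set $S$. Put $f=1_{U\cap Q}$, $g=1_S-f$ and $s=|U\cap Q|/n$. By the margin constraints, $Mf$ is at least $\delta_0\lambda_+s$ on $Q$ and at most $\delta_0\lambda_-s$ elsewhere, up to a vector of violations with 1-norm at most $2\Delta\beta\le\tau^2$. The gap between these two levels is $\gamma=\delta_0\Delta s\ge\alpha/(C\tau)$.

Subtract $\Pi_1Mg$ from the cellwise constant approximation of $A1_S$. The result is constant on cells and equals

$$Mf+(I-\Pi_1)Mg+Z1_S+e,\qquad\|e\|_1\le\kappa+o(1).$$

Let $\hat Q$ be the set where it exceeds the midpoint of the two levels. A vertex is misclassified only if one of the last three terms, or its margin violation, has size at least $\gamma/8$. For small $\kappa$, the violations and $e$ account for at most $C\tau^2n$ vertices.

For each of the other two terms, let $\theta$ be the fraction of vertices where it has size at least $\gamma/8$. Take its inner product with its sign vector on those vertices.

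- For $(I-\Pi_1)Mg$, inequality (5) gives $\gamma\theta\lesssim C\sqrt\theta\,\|g\|$. By (9), $\theta\lesssim C\tau^3\sqrt L\,\alpha^{-3/2}\le C\nu$.
- For $Z1_S$, either $\theta<\tau^2$, or (7) gives $\gamma\theta\le C\sqrt{(\alpha+\theta)L\alpha\theta}$. In the second case $\theta\le C(\alpha+\theta)\tau^2L/\alpha$. Since $\tau^2L/\alpha\le\tau L$ is small, $\theta\le C\tau^2L\le C\nu$.

Taking $\kappa$ small enough completes the proof. ∎

It remains to recognize the right unions of cells.

**Theorem 3** *For every $\varepsilon\in(0,1/2]$ there are $\tau_0>0$ and $C$, depending only on $a,b,\varepsilon$, such that the following holds for each fixed $\tau\le\tau_0$. There is a polynomial-time algorithm that, for every partition and every distribution in Definition 1, achieves*

$$\mathbb E\,Err(\hat S,S^*)\le(1+3\varepsilon)\tau+C\tau^{3/2}\sqrt{\ln(1/\tau)}+o(1).$$

*With probability at least $1-2\tau^2-o(1)$, it also lists sets that are within $C\nu n$ vertices of distinct true clusters, including all clusters with at least $(1+3\varepsilon)\tau n$ vertices.*

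**Proof** Split the cells of Lemma 8 until each has at most $\tau^2n$ vertices. Call a union of cells *small* if it has at most $\tau n$ vertices. Let $cr(S)$ count the ordered pairs in $S$ that lie in different true clusters. By (8), we can estimate $cr$ on every small union to within $C\nu\tau n^2$.

Small unions inside a set $\hat Q$ have $cr\le C\nu\tau n^2$. Choose a threshold of this order that all their estimates satisfy. Call a union of cells *cohesive* if the estimates of all small unions inside it satisfy the threshold. Then every $\hat Q$ is cohesive, and all small unions inside a cohesive set have $cr\le C\nu\tau n^2$.

Let $S$ be cohesive with $|S|\ge(1+2\varepsilon)\tau n$. Cut it into unions of cells with sizes between $\tau n/8$ and $\tau n/2$. Summing over pairs of pieces gives $cr(S)\le C\sqrt{\tau L}\,|S|^2$. So one cluster $Q$ contains all but a fraction $C\sqrt{\tau L}$ of $S$, and $Q$ is large if $\tau_0$ is small. We say that $S$ *belongs* to $Q$.

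Form a small union from at least $\tau n/4$ vertices of $S\cap\hat Q$ and at least $m=\min(|S\setminus\hat Q|,\tau n/4)$ vertices of $S\setminus\hat Q$. Its value of $cr$ is at least $(\tau n/4-C\nu n)(m-C\nu n)$. Hence $m\le C\nu n$, and therefore

$$|S\setminus Q|\le C\nu n. \tag{10}$$

The algorithm scans the $O(1)$ cohesive sets of size at least $(1+2\varepsilon)\tau n$ in order of decreasing size. It keeps a set unless half of it lies in one previously kept set.

The first set $S$ that belongs to $Q$ has $|S|\ge|\hat Q|$, because $\hat Q$ is either scanned itself or below the size limit. With (10), this gives $|S\triangle Q|\le C\nu n$. The set $S$ is kept, since sets that belong to other clusters meet it in at most $C\nu n$ vertices. Later sets that belong to $Q$ lie in $S$ up to $C\nu n$ vertices and are discarded. If $\alpha\ge(1+3\varepsilon)\tau$, then $\hat Q$ is scanned, so $Q$ is represented. This proves the claim about the list.

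To form $\hat S$, assign each vertex to the first kept set that contains it, and make all other vertices singletons. The kept sets have total size at most $2n$. There are three kinds of errors.

- Pairs inside unrepresented clusters number at most $(1+3\varepsilon)\tau n^2$.
- Wrongly joined pairs number at most $\sum_S2|S|\cdot C\nu n\le C\nu n^2$.
- A separated pair inside a represented cluster $Q$ has an endpoint that is missing from the set for $Q$, or that was taken by an earlier set $S'$. Missing endpoints cost at most $\sum_Q2|Q|\cdot C\nu n$ pairs. Each $S'$ takes at most $C\nu n$ vertices from other clusters, at a cost of at most $2|Q|\le4|S'|$ pairs each. Both totals are at most $C\nu n^2$.

The failure event adds at most $2\tau^2+o(1)$ to the expected error. ∎

Can the leading constant be improved? Take $k=\lfloor1/\tau\rfloor+1$ uniformly random clusters, with weights in $\{a,b\}$ and means exactly $\mu_\pm$. This model lies below the Kesten–Stigum threshold, since $\Delta/k<1$. The conjecture of Decelle et al. (2011), applied to this model, says that no polynomial-time output $\hat Y$ correlates with the truth:

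$$n^{-2}\,\mathbb E\sum_{ij}\hat Y_{ij}(Y_{ij}-1/k)=o(1).$$

Hopkins and Steurer (2017) give low-degree evidence for it. Since $|\hat Y_{ij}-Y_{ij}|=Y_{ij}+\hat Y_{ij}(1-2Y_{ij})$, the conjecture forces expected error at least $1/k-o(1)\ge\tau/(1+\tau)-o(1)$. This matching lower bound is conditional. Theorems 1 to 3 are not.

## 7. Conclusions and Future Work

Arbitrary cluster sizes and arbitrary helpful means do not move the threshold for beating coin flipping. It is the same as for two equal clusters with constant means. At low noise, the error of efficient clustering is at most $(1+o(1))\tau$, which is the cost of leaving about $1/\tau$ equal clusters undiscovered.

Our algorithm has very large constants and needs $\tau$ to be fixed. It remains open whether the same leading constant is attainable when $\tau$ decreases polynomially in $n$. We also do not know whether correlation clustering itself reaches the threshold of Theorem 2.
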